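\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xs}{x^{\star}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}

\title{Sublinear Convergence Rates of Extragradient Methods with Two Resolvents:
Weak-Minty and Co-Hypomonotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The methods of Korpelevich and Popov, with two resolvent steps per iteration, solve $0\in Fx+Tx$ at the rate $\Oc(1/\sqrt k)$ when $F$ is monotone and $L$-Lipschitz continuous and $T$ is $3$-cyclically monotone. Tran-Dinh asked whether best-iterate and last-iterate rates survive when $F+T$ only has a $\rho$-weak-Minty solution or is $\rho$-co-hypomonotone. We show that the answer depends on $T$. We first prove both rates under a three-point condition that contains the known settings, and then verify this condition for all polyhedral constraints. On products of boxes, orthants, and simplices, Korpelevich's method has the $\Oc(1/\sqrt k)$ last-iterate rate for every $\rho<1/(8L)$. For a general maximally monotone $T$, its worst-case best residual within $K$ optimally tuned iterations has the exact order $\max\{K^{-1/4},\rho L\}$. Finally, for every fixed stepsize, both methods can cycle on a monotone mixed variational inequality, and on a polytope with a $\rho$-weak-Minty solution, however small $\rho>0$ is.
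\end{abstract}

\section{Introduction}\label{sec:intro}
Constrained minimax problems, games, and complementarity problems are often solved by the extragradient (EG) method \cite{Kor} or by its single-call variant \cite{Pop}. In their original form, both methods project twice per iteration. This paper studies that form beyond monotonicity.

\medskip\noindent\textbf{Problem statement.}
Let $F:\R^p\to\R^p$ be $L$-Lipschitz continuous with $L>0$, let $T:\R^p\rightrightarrows\R^p$, and put $\Phi:=F+T$. We consider the inclusion
\begin{equation}\label{eq:NI}
\text{find $\xs\in\R^p$ such that}\quad 0\in\Phi\xs. \tag{NI}
\end{equation}
Given $\eta>0$, $\beta\in(0,1]$, $\gamma:=\eta/\beta$, and $y^{-1}:=x^0$, the methods of interest are
\begin{equation}\label{eq:EG}
y^k\in J_{\gamma T}(x^k-\gamma u^k),\qquad x^{k+1}\in J_{\eta T}(x^k-\eta Fy^k), \tag{EG2}
\end{equation}
where $J_{\eta T}:=(I+\eta T)^{-1}$. \textbf{Option 1} (EG) takes $u^k:=Fx^k$, and \textbf{Option 2} (past-EG) takes $u^k:=Fy^{k-1}$.

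\medskip\noindent\textbf{Special cases.}
The choice $T=0$ gives an equation, and $T=\partial g$ with $g$ convex gives a mixed variational inequality. If $T=\Nc_{\Xc}$ is the normal cone of a closed convex set, then \eqref{eq:NI} is a variational inequality and both resolvents are projections.

\medskip\noindent\textbf{Related work.}
For monotone equations, the $\Oc(1/\sqrt k)$ last-iterate rate of EG and its tightness are due to \cite{Gol,GLG}. Monotone variational inequalities were treated in \cite{COZ}. The survey \cite{TD} contains two unified theorems on \eqref{eq:EG}. Its Theorem 3.1 allows weak-Minty solutions \cite{DDJ} and co-hypomonotonicity, but requires $T=0$. Its Theorem 4.1 allows a $3$-cyclically monotone $T$, but requires $F$ to be monotone, or monotone relative to $\xs$ for the best iterate. Remark 4.1 of \cite{TD} poses the problem of proving such rates when $\Phi$ has a weak-Minty solution or is co-hypomonotone.

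The later analyses \cite{TN,ULG} of \eqref{eq:EG} keep the monotonicity assumptions on $F$ and $T$. The paper \cite{ULG} also obtains $o(1/\sqrt k)$, and gives an instance with maximally monotone $T$ on which EG diverges for a particular stepsize. For co-hypomonotone equations, \cite[Theorem 4.2]{GTHG} proves the last-iterate rate of EG with $\beta=1$ when $4\rho\le\eta\le1/(2L)$. For nonmonotone inclusions, the guarantees known to us concern different algorithms, such as forward-backward-forward schemes \cite{Pet,TN} and anchored or accelerated schemes \cite{COZ2,TD2}. The latter achieve the faster rate $\Oc(1/k)$.

\medskip\noindent\textbf{What does this paper prove?}
Our results, summarized in Table~\ref{tbl}, answer the question of \cite[Remark 4.1]{TD} as follows.
\begin{itemize}
\item First, one theorem gives both rates for both options under a three-point condition. It contains the rates of \cite[Theorems 3.1 and 4.1]{TD}.
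\item Second, the answer is positive for every polyhedron, provided that $\rho L$ is below a threshold depending on the polyhedron. For EG on non-obtuse polyhedra, such as products of boxes and simplices, co-hypomonotonicity with $\rho L<1/8$ suffices in every dimension. The constant $1/8$ was obtained in \cite{GTHG} for unconstrained problems.
\item Third, for an arbitrary maximally monotone $T$ we prove matching upper and lower bounds. In particular, if $\Phi$ is monotone, then the last iterate attains $\Oc(K^{-1/4})$ with no cyclic monotonicity of $T$ and no monotonicity of $F$.
\item Fourth, for a fixed stepsize the general answer is negative, even if $T$ is a subdifferential.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Summary of the results (wMs: weak-Minty solution; chm: co-hypomonotone)}\label{tbl}
\medskip
\begin{tabular}{|l|l|l|l|}\hline
Operator $T$ & Assumption & Residual & Theorem\\\hline
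arbitrary & three-point condition & $\Oc(1/\sqrt k)$ best and last & \ref{th:main}\\\hline
$\Nc_{\Xc}$, polyhedron & wMs / chm, small $\rho L$ & $\Oc(1/\sqrt k)$ best / last & \ref{th:poly}\\\hline
$\Nc_{\Xc}$, non-obtuse polyhedron & chm, $\rho L<1/8$ & $\Oc(1/\sqrt k)$ last (EG) & \ref{th:acute}\\\hline
maximally monotone & wMs or chm & $\Theta(\max\{K^{-1/4},\rho L\})$ best (EG) & \ref{th:upper}, \ref{th:lower}\\\hline
$\partial g$ / $\Nc_{\Xc}$, polytope & $\Phi$ monotone / wMs & cycles can occur & \ref{th:cycle}\\\hline
\end{tabular}
\end{table}

\noindent\textbf{What is not covered in this paper?}
As in \cite{TD}, last-iterate rates are proved only for $\beta=1$. The lower bounds of Theorem~\ref{th:lower} concern Option 1 only. We have not optimized the constants for Option 2, and for $T=0$ the analysis in \cite{GTHG} allows it a larger $\rho$. We do not decide whether a fixed stepsize suffices when $F+\Nc_{\Xc}$ is co-hypomonotone and $\Xc$ is not polyhedral.

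\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:tp} contains the three-point analysis, which Section~\ref{sec:poly} applies to polyhedra. Section~\ref{sec:max} treats maximally monotone operators, and Section~\ref{sec:cycle} constructs the cycles.

\section{Background and Preliminary Results}\label{sec:bg}
\subsection{Basic concepts}
Let $\rho\ge0$. The operator $\Phi$ is \emph{$\rho$-co-hypomonotone} if $\ip{v-v',x-x'}\ge-\rho\nm{v-v'}^2$ for all $(x,v),(x',v')\in\gra\Phi$. A solution $\xs$ of \eqref{eq:NI} is a \emph{$\rho$-weak-Minty solution} if this inequality holds for $(x',v')=(\xs,0)$. The operator $T$ is \emph{$3$-cyclically monotone} if
\[
\ip{\xi,x-y}+\ip{\zeta,y-z}+\ip{\chi,z-x}\ge0\qquad\text{for all }(x,\xi),(y,\zeta),(z,\chi)\in\gra T.
\]
We measure accuracy by the residual $e(x):=\operatorname{dist}(0,\Phi x)$. Given a solution $\xs$, we write $R_k:=\nm{x^k-\xs}$.

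\subsection{Reformulation of the iteration}
The two steps of \eqref{eq:EG} define $\zeta^k\in Ty^k$ and $\xi^{k+1}\in Tx^{k+1}$ through
\[
a^k:=\tfrac1\gamma(x^k-y^k)=u^k+\zeta^k,\qquad b^k:=\tfrac1\eta(x^k-x^{k+1})=Fy^k+\xi^{k+1}.
\]
We also set $\ell:=L\gamma$, $d^{-1}:=0$, and
\[
d^k:=\tfrac1\gamma(x^{k+1}-y^k)=a^k-\beta b^k,\qquad D^k:=Fy^k-u^k,\qquad E^k:=Fx^{k+1}-Fy^k.
\]
Then $w^{k+1}:=Fx^{k+1}+\xi^{k+1}=b^k+E^k$ belongs to $\Phi x^{k+1}$, so $e(x^k)\le\nm{w^k}$ for $k\ge1$. Lipschitz continuity gives
\begin{equation}\label{eq:lip}
\nm{E^k}\le\ell\nm{d^k},\qquad \nm{D^k}\le\ell\big(\nm{a^k}+\kappa\nm{d^{k-1}}\big),
\end{equation}
where $(\kappa,m):=(0,1)$ for Option 1 and $(\kappa,m):=(1,3)$ for Option 2. Within one iteration we drop the index $k$ from $a^k,b^k,d^k,D^k,E^k$.

\section{Extragradient Methods under a Three-Point Condition}\label{sec:tp}
\subsection{The three-point condition}
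For $(x,\xi),(y,\zeta),(z,\chi)\in\gra T$, define
\begin{equation}\label{eq:S}
\begin{aligned}
S&:=\ip{Fx-Fz,x-z}+\ip{\xi,x-y}+\ip{\zeta,y-z}+\ip{\chi,z-x}\\
&\phantom{:}=\ip{Fx+\xi-Fz-\chi,x-z}+\ip{\zeta-\xi,y-z}.
\end{aligned}
\end{equation}
For $\rho_1,\rho_2\ge0$, we consider the inequality
\begin{equation}\label{eq:TP}
S\ge-\rho_1\nm{Fx+\xi-Fz-\chi}^2-\rho_2\nm{\xi-\zeta}^2. \tag{TP}
\end{equation}
We say that \eqref{eq:TP} holds \emph{globally} if it holds for all triples. It holds \emph{at a solution $\xs$} if it holds for all triples with $(z,\chi)=(\xs,-F\xs)$. In this section $T$ is any operator for which the iterates exist, and
\[
s:=\frac{2\rho_1}{\gamma},\qquad t:=\frac{2\rho_2}{\eta},\qquad \theta:=1-m\ell-2s-t.
\]

\subsection{One-iteration analysis}
We follow the plan used in \cite{COZ,GLG,TD}. A distance estimate makes the residuals square summable, and a second estimate makes them monotone.

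\begin{lemma}\label{le:dist}
Suppose that \eqref{eq:TP} holds at $\xs$ and that $\theta>0$. Then $\Vc_k:=R_k^2/(\eta\gamma)+\kappa\ell\nm{d^{k-1}}^2$ satisfies
\[
\Vc_{k+1}\le\Vc_k-\theta\big(\nm{a^k}^2+\tfrac12\nm{d^k}^2\big)\qquad\text{for all }k\ge0.
\]
\end{lemma}
\begin{proof}
Let $c:=Fy^k+\zeta^k=a+D$. For the triple $(y^k,\zeta^k)$, $(x^{k+1},\xi^{k+1})$, $(\xs,-F\xs)$, condition \eqref{eq:TP} reads
\[
\ip{b,x^{k+1}-\xs}-\gamma\ip{c,d}\ge-\rho_1\nm c^2-\rho_2\nm{c-b}^2.
\]
Put $\Lambda:=(R_{k+1}^2-R_k^2)/(\eta\gamma)$. Since $R_{k+1}^2-R_k^2=-2\eta\ip{b,x^{k+1}-\xs}-\eta^2\nm b^2$, we get
\begin{align*}
\Lambda&\le-2\ip{c,a-\beta b}-\beta\nm b^2+s\nm c^2+\beta t\nm{c-b}^2\\
&=s\nm c^2+\nm D^2-\nm a^2-(1-\beta)\nm c^2-\beta(1-t)\nm{c-b}^2.
\end{align*}
Next, $D+d=(1-\beta)c+\beta(c-b)$. By convexity,
$(1-\beta)\nm c^2+\beta\nm{c-b}^2\ge\nm{D+d}^2\ge\frac12\nm d^2-\nm D^2$.
Hence, for every $\lambda\in[0,1-t]$,
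\begin{equation}\label{eq:Lambda}
\Lambda\le s\nm{a+D}^2+(1+\lambda)\nm D^2-\nm a^2-\tfrac\lambda2\nm d^2.
\end{equation}

\emph{Option 1.} Take $\lambda:=\theta$. By \eqref{eq:lip}, the resulting coefficient of $\nm a^2$ is at most
\[
\theta\ell^2-(1+\ell)\big(1-\ell-s(1+\ell)\big)\le\theta\ell^2-(1+\ell)\theta\le-\theta.
\]

\emph{Option 2.} Take $\lambda:=2\ell+\theta$ and use $\nm{a+D}^2\le2\nm a^2+2\nm D^2$. The coefficient of $\nm D^2$ becomes $1+2s+2\ell+\theta\le2$. Since $3\ell<1$, \eqref{eq:lip} gives
$2\nm D^2\le6\ell^2\nm a^2+3\ell^2\nm{d^{k-1}}^2\le2\ell\nm a^2+\ell\nm{d^{k-1}}^2$.
Therefore $\Lambda\le-\theta\nm a^2+\ell\nm{d^{k-1}}^2-(\ell+\frac\theta2)\nm d^2$.
\end{proof}

\begin{lemma}\label{le:mono}
Suppose that \eqref{eq:TP} holds globally, $\beta=1$, and $\theta>0$. Then $\Wc_k:=\nm{w^k}^2+\frac\kappa\ell\nm{E^{k-1}}^2$ is nonincreasing for $k\ge1$.
\end{lemma}
\begin{proof}
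Put $q:=\xi^k-\zeta^k$, $g:=Fx^k-u^k=\kappa E^{k-1}$, and $h:=d+g$. Then $w^k=b+h+q$ and $w^{k+1}=b+E$, so
\[
\nm{w^k}^2-\nm{w^{k+1}}^2=2\ip{h+q-E,b}+\nm{h+q}^2-\nm E^2.
\]
For the triple $(x^k,\xi^k)$, $(y^k,\zeta^k)$, $(x^{k+1},\xi^{k+1})$, condition \eqref{eq:TP} multiplied by $2/\eta$ reads
\[
2\ip{h+q-E,b}+2\ip{q,d}+s\nm{h+q-E}^2+t\nm q^2\ge0.
\]
These two relations give
\begin{equation}\label{eq:wdiff}
\nm{w^{k+1}}^2-\nm{w^k}^2\le\nm E^2-\nm h^2-(1-t)\nm q^2-2\ip{q,g}+s\nm{h+q-E}^2.
\end{equation}

\emph{Option 1.} Here $g=0$ and $\nm E\le\ell\nm h$, so $\nm{h+q-E}^2\le\frac2{1-\ell}\nm q^2+2(1+\ell)\nm h^2$. From $2s\le1-\ell$ we get $2s(1+\ell)\le1-\ell^2$ and $\frac{2s}{1-\ell}\le2s+\ell\le1-t$. Thus the right-hand side of \eqref{eq:wdiff} is nonpositive.

\emph{Option 2.} We insert into \eqref{eq:wdiff} the bounds
\[
-2\ip{q,g}\le2\ell\nm q^2+\tfrac1{2\ell}\nm g^2,\qquad
\nm{h+q-E}^2\le(2+\ell)\big(\nm h^2+\nm q^2+\tfrac1\ell\nm E^2\big).
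\]
Since $s(2+\ell)\le2s+\frac\ell2\le1-t-\frac{5\ell}2$, the coefficient of $\nm q^2$ is negative. Using $\nm E\le\ell\nm{h-g}$, we are left with
\[
\Wc_{k+1}-\Wc_k\le\big(2-\tfrac{3\ell}2\big)\ell\nm{h-g}^2-Y,\qquad Y:=\tfrac{5\ell}2\nm h^2+\tfrac1{2\ell}\nm g^2.
\]
The Cauchy--Schwarz inequality gives $\ell\nm{h-g}^2\le(\frac25+2\ell^2)Y$. For $\ell\le\frac13$ we have $\ell(4-3\ell)\le1$, and hence $(2-\frac{3\ell}2)(\frac25+2\ell^2)\le\frac45+\frac{2\ell}5<1$. This proves the claim.
\end{proof}

\subsection{Unified convergence analysis}
\begin{theorem}\label{th:main}
Let $\{(x^k,y^k)\}$ be generated by \eqref{eq:EG} with either option, let $\xs$ solve \eqref{eq:NI}, and assume that
\[
\theta=1-mL\gamma-\frac{4\rho_1}\gamma-\frac{2\rho_2}\eta>0.
\]
\begin{itemize}
\item[\rm(a)] \textbf{Best iterate.} If \eqref{eq:TP} holds at $\xs$, then for all $k\ge1$,
\[
\min_{1\le j\le k}\nm{w^j}^2\le\frac1k\sum_{j=1}^k\nm{w^j}^2\le\frac{9\nm{x^0-\xs}^2}{\beta\theta\eta^2k}.
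\]
\item[\rm(b)] \textbf{Last iterate.} If \eqref{eq:TP} holds globally and $\beta=1$, then
\[
\nm{w^k}^2\le\frac{9\nm{x^0-\xs}^2}{\theta\eta^2k}\quad\text{for all }k\ge1,\qquad\text{and}\qquad\nm{w^k}=o(1/\sqrt k).
\]
If, moreover, $\gra T$ is closed, then $\{x^k\}$ converges to a solution.
\end{itemize}
\end{theorem}

\begin{remark}
By the first line of \eqref{eq:S}, the hypotheses of \cite[Theorem 4.1]{TD} give \eqref{eq:TP} with $\rho_1=\rho_2=0$. Then $\theta>0$ is exactly the stepsize condition of that theorem. The hypotheses of \cite[Theorem 3.1]{TD} give $(\rho_1,\rho_2)=(\rho,0)$. Its proof imposes $\beta\eta-6\beta^2\rho-(3L\rho+1)L\eta^2>0$ for Option 1 and $\beta\eta-3L\eta^2-4\rho>0$ for Option 2. Dividing by $\beta\eta$ shows that each of these implies $\theta>0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define $\Wc_k$ as in Lemma~\ref{le:mono}, for any $\beta$. From $\beta b=a-d$ we get $\beta\nm{w^{k+1}}\le\nm a+(1+\ell)\nm d$. Since $m\ell<1$, it follows that
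\[
\beta^2\Wc_{k+1}\le\big(1+2(1+\ell)^2+2\kappa\ell\big)\big(\nm a^2+\tfrac12\nm d^2\big)\le9\big(\nm a^2+\tfrac12\nm d^2\big).
\]
Lemma~\ref{le:dist} now yields $\sum_{k\ge1}\Wc_k\le9\Vc_0/(\beta^2\theta)=9R_0^2/(\beta\theta\eta^2)$, which proves (a).

In (b), the summable sequence $\{\Wc_k\}$ is nonincreasing by Lemma~\ref{le:mono}, and this gives both rates. The sequence $\{x^k\}$ is bounded and $w^k\to0$. If $\gra T$ is closed, a cluster point $\bar x$ is therefore a solution. With $\xs$ replaced by $\bar x$, the sequence $\{\Vc_k\}$ is nonincreasing. As $d^k\to0$, it has a subsequence tending to zero. Hence $x^k\to\bar x$.
\end{proof}

\section{Extragradient Methods for Polyhedral Constraints}\label{sec:poly}
Let $T=\Nc_{\Xc}$ for a nonempty polyhedron $\Xc=\{x\in\bar x+V:\ip{\nu_i,x}\le c_i,\ i\in I\}$. Here $V$ is a subspace, $I$ is finite, and $\nu_i\in V$. If $I(x)$ is the set of constraints active at $x$, then $Tx=V^\perp+\operatorname{cone}\{\nu_i:i\in I(x)\}$.

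We call $\Xc$ \emph{non-obtuse} if it has such a description with $\ip{\nu_i,\nu_j}\le0$ for all $i\ne j$. Affine spaces, boxes, and orthants are non-obtuse. So is the standard simplex, for which $\nu_i=\frac1p\mathbf 1-\mathbf e_i$. The class is closed under Cartesian products.

\subsection{Common normal vectors}
The idea is to apply the assumption on $\Phi$ to a normal vector that two points share, instead of the normal vectors produced by the algorithm. The constant below is of Hoffman type \cite{Hof}.

\begin{lemma}\label{le:meet}
There is $H\ge1$, depending only on $\Xc$, such that for all $\xi\in Tx$ and $\zeta\in Ty$ one can find $n\in Tx\cap Ty$ with
\[
\zeta-n\in Ty\qquad\text{and}\qquad\nm{\xi-n}\le H\nm{\xi-\zeta}.
\]
If $\Xc$ is non-obtuse, then one can take $H=1$ and also require $\xi-n\in Tx$ and $\ip{\xi-n,\zeta-n}\le0$.
\end{lemma}
\begin{proof}
Write $\xi=v'+\sum_i\lambda_i\nu_i$ and $\zeta=v+\sum_i\mu_i\nu_i$, where $v,v'\in V^\perp$ and $\lambda,\mu\ge0$ are supported on $I(x)$ and $I(y)$, respectively.

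Let $J:=I(y)\setminus I(x)$ and $n:=\zeta-\sum_{i\in J}\mu_i\nu_i$. Then $n\in Tx\cap Ty$ and $\zeta-n\in Ty$. Fix in advance one point of $\Xc$ for each of the finitely many active sets. Let $\hat x$ and $\hat y$ be the points for $I(x)$ and $I(y)$, and put $h:=\hat y-\hat x$. Then $\ip{\xi,h}\le0$, $\ip{n,h}=0$, and $\ip{\nu_i,h}>0$ for $i\in J$. Hence
\[
\sum_{i\in J}\mu_i\ip{\nu_i,h}=\ip{\zeta,h}\le\nm h\,\nm{\zeta-\xi}.
\]
It follows that $\nm{\zeta-n}\le H'\nm{\zeta-\xi}$, where $H'$ bounds the finitely many possible ratios $\nm{\nu_i}\nm h/\ip{\nu_i,h}$. Take $H:=1+H'$.

In the non-obtuse case, take $n:=v+\sum_i\min\{\lambda_i,\mu_i\}\nu_i$ instead. The inclusions are clear, and
\[
\ip{\xi-n,\zeta-n}=\sum_{i\ne j}(\lambda_i-\mu_i)_+(\mu_j-\lambda_j)_+\ip{\nu_i,\nu_j}\le0.
\]
This implies $\nm{\xi-n}\le\nm{\xi-\zeta}$.
\end{proof}

\subsection{Convergence analysis for general polyhedra}
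\begin{theorem}\label{th:poly}
Let $T=\Nc_{\Xc}$ for a polyhedron $\Xc$, let $\xs$ solve \eqref{eq:NI}, and assume that
\[
\theta_{\Xc}:=1-mL\gamma-(2+\sqrt2H)^2\rho/\eta>0.
\]
If $\xs$ is a $\rho$-weak-Minty solution, then the conclusion of Theorem~\ref{th:main}{\rm(a)} holds with $\theta_{\Xc}$ in place of $\theta$. If $\Phi$ is $\rho$-co-hypomonotone and $\beta=1$, then so do the conclusions of Theorem~\ref{th:main}{\rm(b)}.
\end{theorem}
\begin{proof}
Take a triple in $\gra T$, and let $n$ be given by Lemma~\ref{le:meet}. We have $\ip{\xi,x-y}\ge0$, $\ip{\zeta-n,y-z}\ge0$, and $\ip{n,x-y}=0$. The first line of \eqref{eq:S} and the co-hypomonotonicity of $\Phi$ give
\[
S\ge\ip{Fx+n-Fz-\chi,x-z}\ge-\rho\big(\nm{Fx+\xi-Fz-\chi}+H\nm{\xi-\zeta}\big)^2.
\]
For $(z,\chi)=(\xs,-F\xs)$, only the weak-Minty property is used. By Young's inequality, \eqref{eq:TP} holds with $\rho_1=(1+H/\sqrt2)\rho$ and $\rho_2=(H^2+\sqrt2H)\rho$. Since $4\rho_1+2\rho_2=(2+\sqrt2H)^2\rho$ and $\gamma\ge\eta$, we have $\theta\ge\theta_{\Xc}$.
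\end{proof}

\subsection{A larger parameter range for non-obtuse polyhedra}
\begin{theorem}\label{th:acute}
Let $T=\Nc_{\Xc}$ for a non-obtuse polyhedron $\Xc$. Suppose that $\Phi$ is $\rho$-co-hypomonotone and that $\xs$ solves \eqref{eq:NI}. Run Option 1 with $\beta=1$, $x^0\in\Xc$, and
\[
\delta:=1-L\eta-2\rho/\eta>0.
\]
Such a stepsize exists whenever $\rho L<1/8$, for example $\eta=1/(2L)$. Then $\{e(x^k)\}$ is nonincreasing and
\[
e(x^k)^2\le\frac{18}{\delta\eta^2k}\Big(\nm{x^0-\xs}^2+\frac{72\rho^2}{\delta^2}e(x^0)^2\Big)\qquad\text{for all }k\ge1.
\]
Moreover, $e(x^k)=o(1/\sqrt k)$ and $\{x^k\}$ converges to a solution.
\end{theorem}

\begin{remark}
Let $s:=2\rho/\eta$, so that the condition reads $\ell<1-s$. This region contains the unconstrained range $\max\{s,\ell\}\le\frac12$ of \cite{GTHG}, except for its corner $s=\ell=\frac12$. It is also close to optimal. Indeed, take $\Xc=\C\cong\R^2$ and $Fx=\lambda x$ with $|\lambda|=L$ and $\re\lambda=-\rho L^2$. This operator is $\rho$-co-hypomonotone, and each iteration multiplies $|x|^2$ by
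\[
|1-\eta\lambda+\eta^2\lambda^2|^2=1+\ell^2\big(s-1+(1+s+s^2)\ell^2\big).
\]
Convergence thus requires $s<1$ and $\ell<(1-s)/\sqrt{1-s^3}$, which forces $\rho L=s\ell/2<0.136$. (The value $0.1869$ displayed in \cite[Theorem 3.1]{TD} is larger than the stepsize interval stated there permits.)
\end{remark}

\begin{remark}
Here is a nonmonotone instance. Let $Fx=(x_2,-\mu x_1)+c$ on a nondegenerate box in $\R^2$, with $0<\mu<1$. Let $(h,v)$ be the difference of two points of $\gra\Phi$. If $h_1h_2\ge0$, then $\ip{v,h}\ge0$. Otherwise we may assume $h_1>0>h_2$, which gives $v_1\ge h_2$ and $v_2\le-\mu h_1$. Hence $\ip{v,h}\ge-(1-\mu)|v_1|h_1\ge-\frac{1-\mu}{2\mu}\nm v^2$. The theorem applies for $\mu>4/5$ whenever a solution exists.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:acute}]
Write $s:=2\rho/\eta$, $e_k:=e(x^k)$, and $\Delta_k:=e_k^2-e_{k+1}^2$.

\emph{Step 1: the residual decreases.} Choose $\xi\in Tx^k$ with $\nm{Fx^k+\xi}=e_k$, and apply Lemma~\ref{le:meet} to $\xi$ and $\zeta^k$. Put $q:=\zeta^k-n\in Ty^k$ and $v:=Fx^k+n=a-q\in\Phi x^k$. Since
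\[
\ip{\xi-n,v}=\tfrac1\eta\ip{\xi-n,x^k-y^k}-\ip{\xi-n,q}\ge0,
\]
we have $\nm v\le\nm{v+\xi-n}=e_k$. Also, $v=b+d-q$ and $w^{k+1}=b+E$. Co-hypomonotonicity at $(x^k,v)$ and $(x^{k+1},w^{k+1})$ reads $2\ip{d-q-E,b}+s\nm{d-q-E}^2\ge0$. Therefore
\begin{equation}\label{eq:ac1}
\nm{w^{k+1}}^2-e_k^2\le\nm E^2-\nm{d-q}^2+s\nm{d-q-E}^2.
\end{equation}
Let $f:=sE-(1-s)q$. We claim that
\begin{equation}\label{eq:ac2}
0\le2\ip{f,d}+\nm f^2.
\end{equation}
For $s>0$, this is co-hypomonotonicity at $(x^{k+1},Fx^{k+1})$ and $(y^k,Fy^k+\frac{1-s}sq)$. Both points lie in $\gra\Phi$ because the values of $T$ are cones. For $s=0$, it follows from $\ip{q,d}\le0$. Adding \eqref{eq:ac1} and \eqref{eq:ac2} and expanding the squares, we obtain
\[
\nm{w^{k+1}}^2-e_k^2\le\frac{\nm E^2-s\nm f^2}{1-s}-(1-s)\nm d^2\le-\frac{(1-s)^2-\ell^2}{1-s}\nm d^2\le-\delta\nm d^2.
\]
Consequently,
\begin{equation}\label{eq:ac3}
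\Delta_k\ge\delta\nm d^2+\big(\nm{w^{k+1}}^2-e_{k+1}^2\big),
\end{equation}
and both terms on the right are nonnegative.

\emph{Step 2: the distance estimate.} Now apply Lemma~\ref{le:meet} to $\xi^{k+1}$ and $\zeta^k$. With this new $n$, put
\[
q:=\xi^{k+1}-n\in Tx^{k+1},\qquad q':=\zeta^k-n\in Ty^k,\qquad v:=Fy^k+n=b-q\in\Phi y^k,
\]
and $z:=a-v=d+q$. Then $D=q'-z$, $\ip{q',z}\le0$, and $\ip{q,d}\ge0$. Hence
\begin{equation}\label{eq:ac4}
\nm d^2+\nm q^2\le\nm z^2\le\nm D^2\le\ell^2\nm a^2.
\end{equation}
Moreover, $\ip{b,x^{k+1}-\xs}\ge\ip{v,x^{k+1}-\xs}\ge-\rho\nm v^2+\eta\ip{v,d}$. Using \eqref{eq:ac4} and $(1+s)\ell\le1$, we get
\begin{equation}\label{eq:ac5}
\begin{aligned}
\eta^{-2}(R_{k+1}^2-R_k^2)&\le-\nm b^2-2\ip{v,a-b}+s\nm v^2\\
&=-\nm q^2+\nm z^2-\nm a^2+s\nm{a-z}^2\le-\delta\nm a^2-2s\ip{a,z}.
\end{aligned}
\end{equation}

It remains to bound $-\ip{a,z}$. Since $w^{k+1}+\lambda q\in\Phi x^{k+1}$ for all $\lambda\ge0$, we have $\nm{w^{k+1}+\lambda q}\ge e_{k+1}$. Minimizing over $\lambda$ and using \eqref{eq:ac3} gives $-\ip{w^{k+1},q}\le\nm q\sqrt{\Delta_k}$. As $a=w^{k+1}-E+d$ and $\ip{d,q}\ge0$, it follows that $-\ip{a,q}\le\nm q(\sqrt{\Delta_k}+\nm d)$. By \eqref{eq:ac3} and \eqref{eq:ac4},
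\[
-\ip{a,z}\le\nm a\big(2\nm d+\sqrt{\Delta_k}\big)\le3\nm a\sqrt{\Delta_k/\delta}.
\]
We insert this into \eqref{eq:ac5} and apply Young's inequality. With $\mathcal P_k:=R_k^2/\eta^2+18s^2e_k^2/\delta^2$, the result is
\[
\mathcal P_{k+1}\le\mathcal P_k-\tfrac\delta2\nm{a^k}^2.
\]
Finally, $e_{k+1}\le\nm{a-d+E}\le3\nm{a}$, so $\sum_{k\ge1}e_k^2\le18\mathcal P_0/\delta$. Since $\{e_k\}$ is nonincreasing, both rates follow. Convergence of $\{x^k\}$ follows as in Theorem~\ref{th:main}, with $\mathcal P_k$ in place of $\Vc_k$.
\end{proof}

\section{Extragradient Methods for General Maximally Monotone $T$}\label{sec:max}
In this section $\beta=1$, and the stepsize may depend on the number $K$ of iterations.

\subsection{Convergence analysis}
We view \eqref{eq:EG} as a proximal-point method with relative error $\Oc(L^2\eta^2)$. The idea that only the sum of the squared relative errors matters comes from the analysis of inexact proximal-point methods, see \cite{HH}.

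\begin{theorem}\label{th:upper}
Let $T$ be maximally monotone and let $\xs$ be a $\rho$-weak-Minty solution. Let $K\ge1$ and $4\rho\le\eta\le1/(4LK^{1/4})$. Then, for either option,
\[
\frac1K\sum_{k=1}^K\nm{w^k}^2\le\frac{8R_0^2}{\eta^2K}.
\]
If $\Phi$ is $\rho$-co-hypomonotone, then the same bound holds for $\nm{w^K}^2$. In particular:
\begin{itemize}
\item[\rm(a)] If $\Phi$ is monotone and $\eta=1/(4LK^{1/4})$, then $e(x^K)\le12LR_0K^{-1/4}$.
\item[\rm(b)] If $16\rho L\le1$, then for every $K\ge1$ a stepsize depending only on $(K,L,\rho)$ gives
\[
\min_{1\le k\le K}e(x^k)\le12LR_0\max\{K^{-1/4},20\rho L\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Since $J_{\eta T}$ is nonexpansive, $\nm{d^k}\le\nm{D^k}$. With \eqref{eq:lip} and $a^k=b^k+d^k$, this gives $(1-\ell)\nm{d^k}\le\ell\nm{b^k}+\ell\nm{d^{k-1}}$. For $n\le K$, let $B_n^2:=\sum_{k<n}\nm{b^k}^2$. Minkowski's inequality and $\ell\le\frac14$ yield $(\sum_{k<n}\nm{d^k}^2)^{1/2}\le2\ell B_n$. Since $2\ell^2\le1/(8\sqrt K)$, we obtain
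\begin{equation}\label{eq:errs}
\sum_{k<n}\nm{E^k}^2\le\frac{B_n^2}{64K},\qquad\sum_{k<n}\nm{E^k}\le\frac{B_n}8,\qquad\sum_{k<n}\nm{w^{k+1}}^2\le\frac{81}{64}B_n^2.
\end{equation}
Let $\bar R:=\max_{k\le K}R_k$. For $k<K$, the weak-Minty property and $b^k=w^{k+1}-E^k$ give
\[
R_{k+1}^2\le R_k^2-\eta^2\nm{b^k}^2+\tfrac{\eta^2}2\nm{w^{k+1}}^2+2\eta\bar R\nm{E^k}.
\]
Summing, and using \eqref{eq:errs} and Young's inequality, we get
\[
R_n^2\le R_0^2-\tfrac{47}{128}\eta^2B_n^2+\tfrac14\eta\bar RB_n\le R_0^2-\tfrac13\eta^2B_n^2+\tfrac12\bar R^2.
\]
Hence $\bar R^2\le2R_0^2$ and $B_K^2\le6R_0^2/\eta^2$. The first claim now follows from \eqref{eq:errs}.

Suppose that $\Phi$ is $\rho$-co-hypomonotone. For $1\le k<K$, the vector $h:=w^{k+1}-w^k$ satisfies $2\ip{h,b^k}\le\frac12\nm h^2$. Thus
\[
\nm{w^{k+1}}^2-\nm{w^k}^2=2\ip{h,b^k+E^k}-\nm h^2\le2\nm{E^k}^2.
\]
It follows that $\nm{w^K}^2\le\nm{w^k}^2+B_K^2/(32K)$ for $1\le k\le K$. Averaging over $k$ gives $\nm{w^K}^2\le\frac{83}{64K}B_K^2\le8R_0^2/(\eta^2K)$.

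Part (a) is immediate. For (b), apply the first claim with $K':=\min\{K,\lfloor(16\rho L)^{-4}\rfloor\}$ in place of $K$ (so $K'=K$ if $\rho=0$) and with $\eta=1/(4LK'^{1/4})$.
\end{proof}

\subsection{Matching lower bounds}
The next theorem shows that the order $K^{-1/4}$ is unavoidable when either hypothesis of \cite[Theorem 4.1]{TD} is dropped. Part (a) keeps the $3$-cyclic monotonicity of $T$, and part (b) keeps the monotonicity of $F$. In every instance, the unique solution is $\xs=0$.

\begin{theorem}\label{th:lower}
Consider Option 1 with $\beta=1$, and let $K\ge1$ and $L>0$.
\begin{itemize}
\item[\rm(a)] Let $0\le\rho\le1/(2L)$. There are linear operators $F,T$ on $\R^2$ such that $F$ is $L$-Lipschitz continuous, $T$ is $3$-cyclically monotone, $\Phi$ is $\rho$-co-hypomonotone, and
\[
\min_{0\le k\le K}e(x^k)\ge\tfrac19LR_0\max\{K^{-1/4},2\rho L\}.
\]
This holds for every $x^0$, even if each iteration uses its own arbitrary stepsize $\eta_k>0$.
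\item[\rm(b)] There is an absolute constant $c>0$ with the following property. For every $\eta>0$, there are skew-symmetric $F,T$ on $\R^2$ or $\R^4$ with $\nm F\le L$, and $x^0\ne0$, such that $\min_{0\le k\le K}e(x^k)\ge cLR_0K^{-1/4}$.
\end{itemize}
\end{theorem}
\begin{proof}
For linear operators, put $A:=\eta F$, $B:=\eta T$, and $P:=(I+B)^{-1}$. Then $y^k=x^k-P(A+B)x^k$ and $x^{k+1}=y^k-PA(y^k-x^k)$. Thus
\begin{equation}\label{eq:G}
x^{k+1}=Gx^k,\qquad G:=I-M(A+B),\qquad M:=P-PAP.
\end{equation}

(a) Identify $\R^2$ with $\C$. Let $\tau:=L/2$ and $\varepsilon:=\frac\tau4\max\{K^{-1/4},2\rho L\}\le\frac\tau4$. Let $T$ and $\Phi$ be the multiplications by $\tau(1-i)$ and $\varphi:=-\rho\varepsilon^2+i\varepsilon$. Then $\varepsilon^2\le|\varphi|^2\le2\varepsilon^2$, so $\Phi$ is $\rho$-co-hypomonotone and $\nm F\le\sqrt2(\tau+\varepsilon)<L$.

On a triangle, the cyclic sum of $T$ is $\frac\tau2$ times the sum of the squared sides, plus or minus $2\tau$ times the area. The sum of the squared sides is at least four times the area, so $T$ is $3$-cyclically monotone.

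With $h:=1/\eta$ and $Z:=h+T$, formula \eqref{eq:G} becomes $G=1-\varphi(h+2T)/Z^2+\varphi^2/Z^2$. We have
\[
(h+2T)\bar Z^2=h^3+4\tau h^2+8\tau^2h+4\tau^3+2i\tau^2(h+2\tau),\qquad|Z|^2=h^2+2\tau h+2\tau^2.
\]
Using $4\varepsilon\le\tau$, we obtain
\[
|Z|^4(\re G-1)\ge\rho\varepsilon^2h^3+2\varepsilon\tau^2(h+2\tau)-2\varepsilon^2|Z|^2\ge\varepsilon h\big(\rho\varepsilon h^2-2\varepsilon h+\tau^2\big).
\]
If $2\rho L\ge K^{-1/4}$, then $\varepsilon=\rho\tau^2$ and the last bracket equals $\tau^2(\rho h-1)^2$. Hence $|G|\ge1$. Otherwise, since $|Z|\ge h$,
\[
\re G-1\ge\min\{0,\varepsilon\tau^2\eta^3-2\varepsilon^2\eta^2\}\ge-\frac{32\varepsilon^4}{27\tau^4}=-\frac1{216K}.
\]
Both bounds hold for every $\eta>0$. Therefore $e(x^k)=|\varphi|\,|x^k|\ge\frac{215}{216}\varepsilon R_0$ for all $k\le K$, which proves (a).

(b) On $\C$, the choice $A=i\varepsilon$, $B=0$ gives $|G|^2=1-\varepsilon^2+\varepsilon^4$. If $\ell>1$, then $\varepsilon:=\ell$ yields $e(x^k)\ge LR_0$. If $\ell\le K^{-1/4}$, then $\varepsilon:=\frac12\ell K^{-1/4}$ yields $e(x^k)\ge\frac{\sqrt3}4LR_0K^{-1/4}$ for $k\le K$.

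For $K^{-1/4}<\ell\le1$, consider on $\C^2\cong\R^4$ the skew operators
\[
A:=i\begin{pmatrix}\varepsilon&\alpha\\\alpha&0\end{pmatrix},\qquad B:=-i\begin{pmatrix}0&\alpha\\\alpha&1\end{pmatrix},\qquad A+B=\operatorname{diag}(i\varepsilon,-i).
\]
At $(\alpha,\varepsilon)=(0,0)$ we have $G=\operatorname{diag}(1,\frac1{1-i})$. Near this point, $G$ therefore has a simple eigenvalue $1-z(\alpha,\varepsilon)$ with an eigenvector $v(\alpha,\varepsilon)$, both analytic, such that $z(\alpha,0)=0$ and $v(\alpha,0)=(1,0)$. The eigenvalue equation is $(A+B)v=zM^{-1}v$, where
\[
M^{-1}=I+A+B+A(I+B-A)^{-1}A.
\]
Differentiating its first row in $\varepsilon$ at $\varepsilon=0$ gives
\[
\partial_\varepsilon z(\alpha,0)=\frac i{(M^{-1})_{11}}=i\Big(1-\frac{\alpha^2}{1+4\alpha^2-i}\Big)^{-1}.
\]
Hence $\re z=-\frac12\varepsilon\alpha^2+\Oc(\varepsilon\alpha^4+\varepsilon^2)$. So there is an absolute constant $c_0\in(0,\frac12]$ such that $\re z\le0$ whenever $0<\alpha\le c_0$ and $\varepsilon=c_0\alpha^2$. Take $\alpha:=c_0\ell$ and $x^0:=v$. Then $\nm A\le2\alpha\le\ell$ and $R_k\ge R_0$. This gives $e(x^k)\ge\varepsilon R_0/\eta\ge c_0^3LR_0K^{-1/4}$ for all $k$.
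\end{proof}

\section{Cycling for Subdifferentials and Normal Cones}\label{sec:cycle}
The nonzero operators $T$ in Theorem~\ref{th:lower} are not subdifferentials. We now show that a fixed stepsize can also fail for proximal maps and for projections.

\begin{theorem}\label{th:cycle}
Fix $L>0$, $\eta>0$, $\beta\in(0,1]$, $\rho>0$, and either option. In each of the following classes there are an instance with $L$-Lipschitz continuous $F$ and a point $x^0$ with $Tx^0\neq\emptyset$, such that $\{x^k\}_{k\ge1}$ is periodic and $\inf_{k\ge1}e(x^k)>0$.
\begin{itemize}
\item[\rm(a)] $T=\partial g$ for a proper closed convex function $g$ on $\R^3$, and $\Phi$ is monotone and has a zero.
\item[\rm(b)] $T=\Nc_{\Xc}$ for a polytope $\Xc\subset\R^4$, and $\Phi$ has a $\rho$-weak-Minty solution.
\end{itemize}
\end{theorem}

\begin{remark}
By (b), the weak-Minty part of Theorem~\ref{th:poly} cannot hold with a constant $H$ independent of $\Xc$. The condition $\rho>0$ is needed in (b), because $H$ plays no role in Theorem~\ref{th:poly} when $\rho=0$.
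\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
\emph{Step 1: a periodic orbit in $\C$.} For $\tau>0$, define
\[
\nu:=\frac{1/\beta+\gamma\tau}{1+2\gamma\tau}\ \ \text{(Option 1)},\qquad\nu:=\frac1{\beta(1+\gamma\tau)}\ \ \text{(Option 2)}.
\]
As $\tau\downarrow0$, $\nu$ tends to $1/\beta$ strictly from below. Fix $\tau<L/8$ such that $\nu\notin\mathbb Z$ and $1/\eta+\tau-\tau\nu>0$. For a large integer $N$, let $\vartheta:=2\pi/N$, $\omega:=e^{i\vartheta}$, and $\varepsilon:=(1/\eta+\tau-\tau\nu)\vartheta$. Define
\[
f:=\frac{1-\omega}\eta-\tau\omega,\qquad
u:=\begin{cases}-i\varepsilon-\tau&\text{(Option 1)},\\f/\omega&\text{(Option 2)},\end{cases}\qquad
y:=\frac{1+\gamma(f-u)}{1-i\gamma\varepsilon},\qquad\zeta:=-i\varepsilon y-f.
\]
By construction,
\begin{equation}\label{eq:orbit}
y=1-\gamma(u+\zeta),\qquad\omega=1-\eta(f+\tau\omega).
\end{equation}
Up to $\Oc(\vartheta^2)$, we have $f=-\tau-i(1/\eta+\tau)\vartheta$, and $f-u$ equals $-i\tau\nu\vartheta$ for Option 1 and $-i\tau\vartheta$ for Option 2. The definition of $\nu$ then gives
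\[
y=1+i\nu\vartheta+\Oc(\vartheta^2),\qquad\zeta=\tau y+\Oc(\vartheta^2).
\]
The intended orbit is $x^k:=\omega^k$, $y^k:=\omega^ky$.

Let $g_0(x):=\tau\max\{|x|-\frac12,0\}^2$. This function is convex, its gradient is $2\tau$-Lipschitz continuous, and its Hessian is at least $\frac23\tau I$ for $|x|\ge\frac34$. On the unit circle, $\nabla g_0(x)=\tau x$. For $M\in[1,\infty]$, put
\[
\lambda_M:=1+\frac{g_0(y)-g_0(1)}{\gamma M^2},\qquad\sigma_M:=\frac\zeta{\lambda_M}-\nabla g_0(y).
\]
Since $|y|=1+\Oc(\vartheta^2)$, both $\lambda_M-1$ and $\sigma_M$ are $\Oc(\vartheta^2)$, uniformly in $M$. Let $r:=\frac\vartheta2\operatorname{dist}(\nu,\mathbb Z)$. Let $\psi$ be a smooth function supported in the open unit disc and equal to $1$ near $0$. Define
\[
g_M(x):=g_0(x)+\sum_{k=0}^{N-1}\ip{\omega^k\sigma_M,x-y^k}\,\psi\Big(\frac{x-y^k}r\Big).
\]
For large $N$, the discs of radius $r$ around the points $y^k$ are disjoint, lie in $\{|x|>\frac34\}$, and contain no point $x^j$. The Hessian of the sum is $\Oc(|\sigma_M|/r)=\Oc(\vartheta)$. Hence, for large $N$ and all $M$, the function $g_M$ is convex and $\nabla g_M$ is $3\tau$-Lipschitz continuous. It coincides with $g_0$ on $\{|x|\le\frac34\}$ and at the orbit points, and
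\[
\nabla g_M(x^k)=\tau\omega^k,\qquad\nabla g_M(y^k)=\omega^k\zeta/\lambda_M.
\]

Let $F_0x:=-i\varepsilon x-\nabla g_\infty(x)$. Then $F_0x^k=\omega^k(-i\varepsilon-\tau)$ and $F_0y^k=\omega^kf$. The vector $c:=u-F_0x^0$ is $\Oc(\vartheta)$. We fix $N$ so large that, in addition, $|c|\le L/2$ and $F_0$ is $\frac L2$-Lipschitz continuous. By \eqref{eq:orbit}, the orbit satisfies the recursion \eqref{eq:EG} for $(F_0,\nabla g_\infty)$ and all $k\in\mathbb Z$, with $u^k=\omega^ku$. The operator $F_0+\nabla g_\infty=-i\varepsilon$ is monotone, and its residual at every $x^k$ is $\varepsilon$.

\emph{Step 2: lifting to a polytope.} Let $Q:=[-2,2]^2$ and let $M$ be large and finite. Choose a finite $\frac1M$-net of $Q$ containing $0$ and the orbit points. Let $h_M$ be the maximum of the tangent planes of $g_M$ at the points of this net. Then $0\le h_M\le g_M$ everywhere, and $g_M-h_M\le3\tau/(2M^2)$ on $Q$. For $x\in Q$, $\sigma\in\partial h_M(x)$, and every $x'$, it follows that
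\[
\ip{\sigma,x'-x}-\tfrac{3\tau}{2M^2}\le g_M(x')-g_M(x)\le\ip{\nabla g_M(x),x'-x}+\tfrac{3\tau}2|x'-x|^2.
\]
Optimizing over $x'$ gives $|\sigma-\nabla g_M(x)|\le3\tau/M$. Thus $\sigma=\nabla g_\infty(x)+o(1)$ as $M\to\infty$, uniformly on $Q$. Define
\[
\Xc_1:=\{(x,t):x\in Q,\ h_M(x)/M\le t\le1\},\qquad F_1(x,t):=(F_0x,M).
\]
Lift each orbit point $z$ to $\hat z:=(z,g_0(z)/M)$. The vector $(\nabla g_M(z),-M)$ is normal to $\Xc_1$ at $\hat z$. By \eqref{eq:orbit} and the definition of $\lambda_M$,
\begin{align*}
\hat x^k-\gamma(\omega^ku,M)-\hat y^k&=\gamma\lambda_M\big(\nabla g_M(y^k),-M\big),\\
\hat x^k-\eta F_1\hat y^k-\hat x^{k+1}&=\eta\big(\nabla g_M(x^{k+1}),-M\big).
\end{align*}
So the lifted orbit satisfies the recursion for $(F_1,\Nc_{\Xc_1})$. The origin is a solution, because $(0,-M)$ is normal there.

We claim that, for large $M$, every $v\in(F_1+\Nc_{\Xc_1})(x,t)$ satisfies
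\begin{equation}\label{eq:wm}
\ip{v,(x,t)}+\rho\nm v^2\ge0,\quad\text{with strict inequality if }|x|>\tfrac12.
\end{equation}
Since $0\in\Xc_1$ and $t\ge0$, we have $\ip{v,(x,t)}\ge\ip{F_0x,x}$. The right-hand side is zero for $|x|\le\frac12$ and is bounded on $Q$. It therefore suffices to treat $|x|>\frac12$ and $\nm v\le C$, where $C$ does not depend on $M$. Write
\[
v=\big(F_0x+\lambda\sigma+n,\ (1-\lambda)M+\mu\big),\qquad\lambda,\mu\ge0,\quad\sigma\in\partial h_M(x),\quad n\in\Nc_Q(x),
\]
where $\lambda=0$ unless $t=h_M(x)/M$, and $\mu=0$ unless $t=1$. For large $M$, the bound $\nm v\le C$ forces $\lambda>0$. Then $t=\Oc(1/M)$, $\mu=0$, and $\lambda=1+\Oc(1/M)$. The first block of $v$ is thus $n-i\varepsilon x+o(1)$. As $Q$ contains the disc of radius $2$, we have $\ip{n,x}\ge2|n|$. Distinguishing $|n|\ge\varepsilon/4$ from $|n|<\varepsilon/4$, we obtain
\[
\ip{v,(x,t)}+\rho\nm v^2\ge2|n|+\rho|n-i\varepsilon x|^2-o(1)\ge\min\Big\{\frac\varepsilon2,\frac{\rho\varepsilon^2}{16}\Big\}-o(1)>0.
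\]
This proves \eqref{eq:wm}. Hence the origin is a $\rho$-weak-Minty solution, and each of the finitely many points $\hat x^k$ has a positive residual.

\emph{Step 3: the initialization.} The convention $y^{-1}=x^0$ makes Option 2 start with $Fx^0$, whereas the orbit needs $Fx^0+c$. One more coordinate removes this mismatch. Let $(F,T)$ be the instance of Step 1 or Step 2, with initial orbit point $z^0$. In the second case, replace $c$ by $(c,0)$. Define
\[
\tilde F(z,t):=\big(Fz+tc,\ M'-\ip{c,z}\big),\qquad\tilde T:=T\times\Nc_{[0,1]},
\]
and start from $(z^0,1)$. The operator $\tilde F$ is $L$-Lipschitz continuous, and the first block of $\tilde F(z^0,1)$ is $Fz^0+c$. For large $M'$, every resolvent step returns $t=0$. The first block therefore follows the periodic orbit, and its residuals stay bounded away from zero. The origin remains a solution.

The added coupling is skew-symmetric, so monotonicity is preserved in (a). In (b), the weak-Minty inequality at $t=0$ follows from \eqref{eq:wm}. For $t>0$, every $v\in(\tilde F+\tilde T)(z,t)$ satisfies $\nm v\ge M'-\nm c\nm z$ and $\ip{v,(z,t)}\ge\ip{Fz,z}$. Since $\Xc_1$ is compact, the inequality also holds there for large $M'$.
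\end{proof}

\section{Conclusion and Further Remarks}
Beyond monotonicity, the behavior of \eqref{eq:EG} depends on $T$ as well as on $\Phi$. Under polyhedral constraints, the $\Oc(1/\sqrt k)$ best-iterate and last-iterate rates extend to weak-Minty and co-hypomonotone problems, respectively. For a general maximally monotone $T$, the exact order for EG is $\max\{K^{-1/4},\rho L\}$.

Two questions remain open. The first is whether co-hypomonotonicity of $F+\Nc_{\Xc}$, with $\rho L$ below an absolute constant, gives the rate $\Oc(1/\sqrt k)$ on every closed convex set. Theorem~\ref{th:cycle} excludes this only under the weak-Minty assumption. The second is the exact threshold for $\rho L$ in Theorem~\ref{th:acute}, which lies between $0.125$ and $0.136$.

\end{document}
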